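\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lin}{\Theta_{\mathrm{lin}}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\textbf{A Single Catapult with Polyak's Momentum Can Kill\\ Every Neuron of a Wide Residual ReLU Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's momentum enlarges the drop in sharpness that follows a loss spike. \citet{phun} conjectured that in ReLU networks these large catapults kill neurons, and that this is why sharpening can fail to resume. We prove that this happens at arbitrarily large width.
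We study one-hidden-layer networks in the NTK scaling with zero-initialized readout. They are trained with the square loss on linearly independent, positively correlated unit inputs with generic labels, at a learning rate a small relative margin $\eps/2$ above the stability threshold.
With probability tending to one in the width, gradient descent fits the data and kills no neuron.
If instead $0<1-\beta\le c_0\eps^{5/4}$, where $c_0$ depends on the data and the initialization scale but not on the width, momentum permanently kills \emph{every} neuron of a network with a linear skip connection. It then converges to a minimum of the smallest possible sharpness.
Without the skip connection, it kills every neuron that initially responds strongly to at least a constant number of inputs.
\end{abstract}

\section{Introduction}
Momentum is usually added to gradient descent (GD) for speed, but it can also change which network is learned. We study Polyak's heavy-ball method (PHB; \citealp{polyak}),
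\begin{equation}\label{eq:phb}
\bm\theta_{t+1}=\bm\theta_t-\eta\nabla\cL(\bm\theta_t)+\beta(\bm\theta_t-\bm\theta_{t-1}),\qquad \bm\theta_{-1}=\bm\theta_0,
\end{equation}
with $\beta\in[0,1)$. The case $\beta=0$ is GD. A minimum is unstable if its \emph{sharpness} $\lambda_{\max}(\nabla^2\cL)$ exceeds the maximum stable sharpness (MSS) $2(1+\beta)/\eta$. Training that starts slightly above the MSS often goes through a \emph{catapult} \citep{lewkowycz}: the loss spikes, the sharpness falls, and stability returns.

\citet{phun} found that PHB produces much larger catapults than GD, and proposed that momentum prolongs self-stabilization \citep{damian}. They also noticed that in some ReLU networks progressive sharpening \citep{cohen} does not resume after a large catapult. They conjectured that the catapult kills neurons, and suggested overshooting as the cause. Their evidence was a synthetic experiment and a trajectory of a single neuron trained on a single example.

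The single neuron does not settle what happens in a wide network. There the neurons see different subsets of the data, the residual has many modes, and a small change in each neuron already restores stability. One might therefore expect width to offer protection. We show that it need not.

\paragraph{Contributions.}
We consider wide one-hidden-layer networks in the NTK scaling, with zero-initialized readout and the square loss. The inputs are linearly independent, positively correlated unit vectors, and the labels are generic. The initial sharpness is $1+\eps/2$ times the MSS, with $\eps$ small. Our results follow the discrete iterates from initialization and assume nothing about the trajectory.
\begin{itemize}[leftmargin=10pt]
\item GD converges to zero loss, loses no neuron, and lowers the sharpness by at most a fraction $O(\eps)$ (Theorem~\ref{thm:gd}).
\item If the network has a linear skip connection and $1-\beta\le c_0\eps^{5/4}$, PHB kills all neurons permanently. From then on the sharpness equals its minimum over the whole parameter space (Theorem~\ref{thm:res}).
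\item Without the skip connection, and under a condition of the same form, PHB kills every neuron that starts at half or more of its peak activation on at least $k_0$ inputs. Here $k_0$ depends on neither the width nor the sample size (Theorem~\ref{thm:plain}). On large equicorrelated datasets this covers almost all neurons.
\item The proofs establish prolonged self-stabilization in a nonsmooth model with many examples. After the MSS is crossed, the oscillation keeps an adiabatic invariant of order $\eps^{5/2}$ and pushes all pre-activations downward (Sections~\ref{sec:why} and~\ref{sec:verify}).
\end{itemize}

\section{Large Catapults in Wide ReLU Networks}

\subsection{Setting}
Let $\sigma(u)=\max(u,0)$, with $\sigma'(0)=0$. We train all parameters of
\begin{equation*}
f(x)=v_0+\iota\,\langle v,x\rangle+\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle)
\end{equation*}
on the loss $\cL=\frac12\sum_{j=1}^n(f(x_j)-y_j)^2$. The network is \emph{plain} if $\iota=0$ and \emph{residual} if $\iota=1$. Initially the $w_i\sim\mathcal N(0,\alpha^2I)$ are independent, with $\alpha>0$, and $v_0$, $v$ and the $a_i$ are zero.

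Neuron $i$ is \emph{dead} if $\langle w_i,x_j\rangle\le0$ for all $j$, and \emph{alive} otherwise. We write $M_i=\max_j\langle w_{i,0},x_j\rangle$ for its largest initial pre-activation.

Let $G$ be the Gram matrix of the inputs and $\lin=\bm1\bm1^\top+\iota G$. The kernel of the readout parameters $(v_0,v,a)$ is
\begin{equation*}
(\Theta_t)_{jk}=(\lin)_{jk}+\frac1m\sum_i\sigma(\langle w_{i,t},x_j\rangle)\,\sigma(\langle w_{i,t},x_k\rangle).
\end{equation*}
Wherever the Hessian exists, its principal submatrices give
\begin{equation}\label{eq:floor}
\lambda_{\max}(\nabla^2\cL)\ \ge\ \lambda_{\max}(\Theta)\ \ge\ \lambda_{\max}(\lin).
\end{equation}
The initial sharpness is $S_0+O(m^{-1/2})$, where $S_0=\lambda_{\max}(\Theta_0)$. Following \citet{phun}, we give GD and PHB the same MSS by taking
\begin{equation*}
\eta=(2+\eps)(1+\beta)/S_0 .
\end{equation*}

\begin{assumption}\label{ass}
The inputs are linearly independent unit vectors with $\langle x_j,x_k\rangle\ge\rho>0$ for all $j,k$. The label vector $y$ is not orthogonal to the leading eigenvector of $\mathbb E\,\Theta_0$.
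\end{assumption}

Hidden biases supply the positivity: the map $x\mapsto(x,1)/\sqrt2$ turns any linearly independent unit vectors into admissible inputs. The leading eigenvector has positive entries, so any nonzero $y\ge0$ is admissible.

Below, the positive constants $\eps_0,c_0,C$ depend only on the data and $\alpha$. ``With high probability'' means with probability tending to one as $m\to\infty$, with $\eps$ and $\beta$ fixed.

\subsection{Results}

\begin{theorem}[GD kills no neuron]\label{thm:gd}
Under Assumption~\ref{ass}, let $\beta=0$ and $0<\eps<\eps_0$. For either network, with high probability, GD converges to a point of zero loss. Every initially alive neuron satisfies $|\langle w_{i,t}-w_{i,0},x_j\rangle|\le C\eps M_i$ for all $t$ and $j$, and stays alive. Moreover, $\lambda_{\max}(\Theta_t)\ge(1-C\eps)S_0$ for all $t$.
\end{theorem}

\begin{theorem}[PHB kills every neuron]\label{thm:res}
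Under Assumption~\ref{ass}, let $0<\eps<\eps_0$ and
\begin{equation}\label{eq:cond}
0<1-\beta\le c_0\,\eps^{5/4}.
\end{equation}
For the residual network, with high probability, there is a time $t_\dagger\le C\eps^{-1/2}\log m$ such that
\begin{equation*}
\langle w_{i,t},x_j\rangle<0\qquad\text{for all } i\le m,\ j\le n,\ t\ge t_\dagger .
\end{equation*}
PHB converges to a point of zero loss. At all $t\ge t_\dagger$ and at the limit, the sharpness equals $\lambda_{\max}(\lin)$, the smallest value allowed by \eqref{eq:floor}.
\end{theorem}

The entries of $\mathbb E\,\Theta_0$ are at least $\alpha^2/(2\pi)$, while $\lambda_{\max}(\lin)\le2n$. So for large $\alpha$ the sharpness falls by an arbitrarily large factor. The price is the whole nonlinear branch, and the training data are then fitted by the linear part alone.

For the plain network, call neuron $i$ \emph{$k$-broad} if $M_i>0$ and $\langle w_{i,0},x_j\rangle\ge M_i/2$ for at least $k$ indices $j$.

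\begin{theorem}[Plain networks]\label{thm:plain}
There is a constant $C_\alpha$, depending only on $\alpha$, for which the following holds with $k_0=\lceil C_\alpha\rho^{-3/2}\rceil$. Suppose that Assumption~\ref{ass} and \eqref{eq:cond} hold and that $0<\eps<\eps_0$. Then, with high probability, every $k_0$-broad neuron of the plain network is dead at all times $t\ge C\eps^{-1/2}\log m$.
\end{theorem}

\begin{corollary}
Fix $\alpha>0$ and $\rho,\delta\in(0,1)$. In Theorem~\ref{thm:plain}, suppose that $\langle x_j,x_k\rangle=\rho$ for $j\ne k$ and that $n\ge n_0(\alpha,\rho,\delta)$. Then, with high probability, at least $(1-\delta)m$ neurons start alive and die permanently.
\end{corollary}
\begin{proof}
The initial pre-activations of a neuron have the law of $\alpha(\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j)$ with independent standard Gaussians $g_0,\dots,g_n$. The largest and the $k_0$-th largest are both $(1+o(1))\alpha\sqrt{2(1-\rho)\log n}$ in probability as $n\to\infty$. So a neuron is $k_0$-broad with probability above $1-\delta/2$ when $n$ is large. Now apply the law of large numbers.
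\end{proof}

Orthonormal inputs with hidden biases are the case $\rho=1/2$.

\begin{remark}[Scope]
Condition~\eqref{eq:cond} says that a margin of order $(1-\beta)^{4/5}$ suffices, however large the width. We do not compute $\eps_0$ or $c_0$, so we make no claim about a particular value such as $\beta=0.9$. We also do not prove that \eqref{eq:cond} is necessary.
\end{remark}

\section{Why Do the Neurons Die? Because Momentum Prolongs a One-Sided Push}\label{sec:why}
We first describe the mechanism informally.

\textbf{Stage 1 (Blowup).} The residual oscillates and grows along the leading eigenvector of the kernel. The kernel has positive entries, so this eigenvector is positive. The errors on all examples therefore share one sign at each step, and the readout weights have that sign too.

\textbf{Stage 2 (One-sided push).} The gradient of a hidden weight involves the product of its readout weight with the errors. This product is positive. Since the inputs are positively correlated, every pre-activation of every live neuron is pushed down. The sharpness crosses the MSS when the rescaled amplitude is of order $\eps$. Under GD the oscillation now decays, and the total displacement is $O(\eps)$.

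\textbf{Stage 3 (Prolongation).} Under PHB with $\beta$ close to one, the oscillation survives. Its frequency is $\pi-\omega$, where $\omega$ grows as the sharpness falls. The squared amplitude times $\sin\omega$ is nearly conserved. Just after the crossing, $\omega$ is of order $\sqrt\eps$, so the conserved quantity is of order $\eps^{5/2}$. The continuing push accelerates the neurons to a speed of order $\eps^{5/4}$.

\textbf{Stage 4 (Overshoot).} At this speed a neuron can coast a distance of order $\eps^{5/4}/(1-\beta)$, measured in units of $M_i$. Under \eqref{eq:cond} this carries all its pre-activations below zero. Its gradient then vanishes, so it cannot come back.

\section{Verifying the Mechanism}\label{sec:verify}
We state three lemmas and deduce Theorems~\ref{thm:res} and~\ref{thm:plain} from them. The lemmas and Theorem~\ref{thm:gd} are proved in Appendix~\ref{app:proofs}.

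\subsection{Rescaled Dynamics}
Initially dead neurons never move, so we discard them. For every other neuron we replace $a_i$ by $a_i/M_i$ and put
\begin{equation*}
z_i=(\langle w_i,x_j\rangle/M_i)_{j\le n},\qquad h_i=\sigma(z_i),\qquad D_i=\operatorname{diag}(\sigma'(z_i)),\qquad p_i=\eta M_i^2/m .
\end{equation*}
Thus $\max_jz_{ij}=1$ at initialization. We give $v_0$ and each coordinate of $v$ an index $i$ as well. For these indices, $a_i$ is the parameter divided by $\sqrt m$, $h_i\in\mathbb R^n$ is its constant feature vector, $D_i=0$ and $p_i=\eta$. Statements about $z_i$ refer to neurons only.

For a sequence $P$ write $P_t^+=P_{t+1}-P_t$, $P^-_t=P_t-P_{t-1}$ and $\cD P=P^+-\beta P^-$. Let $R=\eta(f-y)/\sqrt m\in\mathbb R^n$ and $\tilde y=\eta y/\sqrt m$. Then \eqref{eq:phb} gives
\begin{equation}\label{eq:dyn}
\cD a_i=-h_i\cdot R,\qquad \cD z_i=-a_iGD_iR,\qquad R=\sum_ip_ia_ih_i-\tilde y .
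\end{equation}
Let $K=\sum_ip_ih_ih_i^\top=\eta\Theta$ have leading eigenvalue $\lambda$ and positive unit eigenvector $e$. Define
\begin{equation*}
X=e\cdot R,\qquad Y=R-Xe,\qquad g_i=K^{-1}h_i,\qquad b_i=a_i-g_i\cdot R,\qquad \Phi_i=\lambda^{-1}(h_i\cdot e)\,GD_ie .
\end{equation*}
The vector $\Phi_i$ is entrywise nonnegative. If $Y$ and $b_i$ vanished, \eqref{eq:dyn} would read $\cD z_i=-X^2\Phi_i$, which is the push of Stage 2.

\paragraph{Conventions.} Put $\nu=\eps^{5/4}$. The constants in $\lesssim,\gtrsim,\asymp$ depend only on the data and $\alpha$, and $c_\alpha,C_\alpha$ depend only on $\alpha$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ and may also depend on two induction constants $L$ and $A$. We choose $L$, then $A$, then $\eps$ small, then $m$ large. All bounds are uniform in $i$ and $t$.

\paragraph{Regular kernels.} Let $\cI_j$ be the set of neurons that start with $z_{ij}=1$ and $z_{ik}\le-1$ for all $k\neq j$. By linear independence, a neuron lies in $\cI_j$ with positive probability. Hence, with high probability,
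\begin{equation*}
|\Theta_0-\mathbb E\,\Theta_0|\le m^{-1/3},\qquad \sum_ip_i\lesssim1,\qquad \sum_{i\in\cI_j}p_i\gtrsim1\quad\text{for all }j,
\end{equation*}
and no initial pre-activation is zero. We work on this event, and everything that follows is deterministic.

Let $\Lambda=3+\alpha^2$. Call $K$ \emph{regular} if its entries lie in $[\eta,\Lambda\eta]$ and $K\succeq\kappa I$. For a small constant $\kappa>0$, the following conditions imply regularity:
\begin{enumerate}[label=(R\arabic*)]
\item no $z_{ij}$ exceeds its initial value by more than $\sqrt\eps$;
\item the network is residual, or $z_{ij}\ge1/2$ for all $j$ and all $i\in\cI_j$.
\end{enumerate}
Indeed, $K\succeq\eta G$ in the residual network. In the plain network, the sets $\cI_j$ contribute a diagonal matrix with entries $\gtrsim1$.

By the Perron--Frobenius theorem and compactness, $\lambda$, $e$ and $K^{-1}$ are smooth functions of a regular $K$, with bounded derivatives. We take $\kappa$ so small that $\lambda\ge2\kappa$ and the other eigenvalues are at most $\lambda-\kappa$. From $Ke=\lambda e$ and $\eta\ge2/(n\Lambda)$ we also get
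\begin{equation}\label{eq:perron}
\lambda\ge 2/\Lambda,\qquad \Lambda^{-1}n^{-1/2}\le e_j\le\Lambda n^{-1/2}.
\end{equation}
In particular, all entries of $\Phi_i$ are $\asymp1$ while $1/2\le\max_jz_{ij}\le2$.

\subsection{Theoretical Analysis}
The first lemma covers the blowup. It stops before the sharpness has changed appreciably.

\begin{lemma}[Blowup]\label{lem:blow}
Let $1-\nu\le\beta<1$. There is a time $t_0\lesssim\eps^{-1/2}\log m$ such that, after shifting time to make $t_0=0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Each $z_{i,0}$ is within $C\eps^{5/4}$ of its initial value, and all entries of $z_{i,-1}-z_{i,0}$ are $\asymp\eps^{7/4}$.
\item $|X_0|\asymp\eps^{9/8}$ and $-X_0/X_{-1}\in[1+\sqrt\eps,\,1+2\sqrt\eps]$.
\item $|b_{i,0}|\le\eps$ and $|Y_0|+|Y_{-1}|+|b^-_{i,0}|\le\eps\nu$.
\end{enumerate}
\end{lemma}

We use the shifted time from here on. Let $L\ge1$ and $c_0=1/(4L)$, so that \eqref{eq:cond} gives $\beta^t\ge1/2$ for $t\le2L/\nu$. For $0\le T\le L/\nu$, our induction hypothesis is
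\begin{equation}\tag{$H_T$}
\begin{gathered}
K_t\text{ is regular and }|R_t|\le A\eps\quad(-1\le t\le T),\qquad\sum_{t=-1}^T|R_t|^2\le A\nu,\\
0\le z_{ij,t}-z_{ij,t+1}\le A\nu\quad(-1\le t<T).
\end{gathered}
\end{equation}
Under it, the network reduces to one oscillator that pushes all neurons.

\begin{lemma}[One-sided push]\label{lem:push}
Assume \eqref{eq:cond} and $(H_T)$. Then for $0\le t\le T$:
\begin{enumerate}[label=(\roman*)]
\item $a_{i,t}=O(\eps)$ and $Y_t=O(\eps\nu)$.
\item $z_{i,t}-z_{i,t+1}=\Delta_{i,t}+O(\eps^2)$, where $\Delta_{i,t}=\beta^{t+1}(z_{i,-1}-z_{i,0})+\sum_{s=0}^t\beta^{t-s}X_s^2\,\Phi_{i,s}$.
\item $\psi=X/\sqrt\lambda$ satisfies $\sum_{s=0}^{T-1}|\cD\psi_s+\lambda_s\psi_s|=O(\eps^2)$.
\end{enumerate}
\end{lemma}

All entries of $\Delta_{i,t}$ are $\gtrsim\eps^{7/4}$, so the error in (ii) is of relative size $o(1)$. We measure speed and displacement by
\begin{equation*}
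V_t=\eps^{7/4}+\sum_{s=0}^tX_s^2,\qquad W_t=\sum_{s=0}^{t-1}V_s .
\end{equation*}
By (ii), all speeds are $\lesssim V_t=O(\nu)$. Hence there is a constant $c_1\gtrsim1$ such that
\begin{equation}\label{eq:early}
W_t\le c_1\quad\Longrightarrow\quad\max_jz_{ij,t+1}\ge\tfrac12\ \text{ and }\ z_{ij,t}-z_{ij,t+1}\asymp V_t\ \text{ for all }i,j .
\end{equation}

\begin{lemma}[Prolongation]\label{lem:prolong}
Assume \eqref{eq:cond} and $(H_T)$. Then for $0\le t\le T$:
\begin{enumerate}[label=(\roman*)]
\item $|X_t|\lesssim\eps$ and $\nu^2t\lesssim V_t\lesssim\nu+\nu^2t$.
\item If $T\gtrsim1/\nu$, then $V_t\ge c_\alpha(t/T)V_T-o(\nu)$.
\end{enumerate}
\end{lemma}

\paragraph{Closing the induction.} Lemma~\ref{lem:blow} gives $(H_0)$. Suppose that $(H_T)$ holds and $T+1\le L/\nu$. By the last two lemmas, the entries of $z_{i,T}-z_{i,T+1}$ are positive and $\lesssim L\nu$. Also $|R_t|\lesssim\eps$ for $t\le T$, and $\sum_{t\le T}|R_t|^2\lesssim L\nu$. Identity~\eqref{eq:F} below gives
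\begin{equation*}
R_{T+1}=(1+\beta-K_T)R_T-\beta R_{T-1}+O(\eps\nu),
\end{equation*}
so $|R_{T+1}|\lesssim\eps$. Take $A$ to be a large multiple of $L$. Condition (R1) holds by monotonicity. Therefore $(H_{T+1})$ holds whenever (R2) holds at time $T+1$.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Here (R2) always holds, so $(H_T)$ holds for all $T\le L/\nu$. By Lemma~\ref{lem:prolong}(i), there is a time $t'\asymp1/\nu$ with $W_{t'}\le c_1$ and $V_{t'}\gtrsim\nu$. By \eqref{eq:early}, every $z_{ij}$ falls at speed $\gtrsim\nu$ at time $t'$.

Since $\Phi_i\ge0$, we have $\Delta_{i,t}\ge\frac12\Delta_{i,t'}$ for $t'\le t\le L/\nu$. So the speeds remain $\gtrsim\nu$, with a constant independent of $L$. For $L$ large, all $z_{ij}$ are therefore negative by time $L/\nu$. From then on $D_i=0$ and $z_i^+=\beta z_i^-\le0$, so they keep decreasing forever.

The residual now obeys $\cD R+\eta\lin R=0$. We have $\lin\succ0$ and $\lambda_{\max}(\lin)<\lambda_{\max}(\mathbb E\,\Theta_0)$. For small $\eps$, the spectrum of $\eta\lin$ thus lies in $(0,2(1+\beta))$, and $R_t\to0$ geometrically. The gradients are summable and $\beta<1$, so the parameters converge. Near the limit, and near each iterate after the last death, $\cL$ is a quadratic function of $(v_0,v)$ alone. Its sharpness is $\lambda_{\max}(\lin)$.
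\end{proof}

In the plain network the kernel degenerates as the neurons die. We avoid this by showing that broad neurons die before the neurons in the sets $\cI_j$ have moved far.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
For $i\in\cI_j$, \eqref{eq:perron} gives $\Phi_{ij}=\lambda^{-1}h_{ij}e_j^2\le\Lambda^3/n$. By Lemma~\ref{lem:push}(ii), $z_{ij,t}\ge1-\Lambda^3W_t/n-o(1)$. Let $T$ be the first time at which $W_T\ge n/(4\Lambda^3)$. Then (R2) persists up to time $\min(T,L/\nu)$. By Lemma~\ref{lem:prolong}(i), a large $L$ ensures $1/\nu\lesssim T\le L/\nu$. Since $V_T\ge W_T/T$, Lemma~\ref{lem:prolong}(ii) yields
\begin{equation}\label{eq:Vlow}
V_t\ge c_\alpha nt/T^2-o(\nu)\qquad(0\le t\le T).
\end{equation}

Fix a $k$-broad neuron with $k\sqrt\rho\ge1$. Let $P_t$ be the largest entry of $\sum_{s\le t}X_s^2\Phi_{i,s}$, which is nondecreasing in $t$. The entries of $G$ lie in $[\rho,1]$, so each entry of this sum is at least $\rho P_t$. Hence every speed $z_{ij,t}-z_{ij,t+1}$ lies between $\rho P_t/3$ and $P_t+o(\nu)$.

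Let $t'$ be the first time at which some coordinate of $z_i$ has fallen by more than $1/5$, or $\lfloor T/2\rfloor$ if that is earlier. Before $t'$, at least $k$ coordinates exceed $1/4$. By \eqref{eq:perron} and $\lambda\le5$, the entries of $\Phi_i$ are then at least $c_\alpha\rho k^2/n$. With \eqref{eq:Vlow} this gives
\begin{equation*}
TP_{t'}\ge c_\alpha\rho k^2\,t'/T-o(1).
\end{equation*}
If $t'<\lfloor T/2\rfloor$, the upper bound on the speeds also gives $TP_{t'}\ge T/(6t')$. Comparing $t'/T$ with $1/(k\sqrt\rho)$, we obtain $TP_{t'}\ge c_\alpha k\sqrt\rho-o(1)$ in every case.

Between times $t'$ and $T$, each coordinate therefore falls by at least $\rho TP_{t'}/6\ge c_\alpha\rho^{3/2}k-o(1)$. This exceeds $2$ when $k\ge C_\alpha\rho^{-3/2}$. The neuron is then dead with all pre-activations decreasing. It stays dead whatever the other parameters do afterwards.
\end{proof}

\paragraph{Comparisons to Prior Works.}
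The momentum theorem of \citet{phun} concerns one neuron and one example. It assumes that the neuron survives, and it bounds the final sharpness by quantities computed along the trajectory. Their observation that the scalar hidden weight decreases monotonically is the starting point for Lemma~\ref{lem:push}(ii). Lemma~\ref{lem:prolong} bounds the accumulated oscillation in terms of the hyperparameters.

\citet{arnekvist} had earlier linked momentum to dying ReLUs, through a linear analysis and numerical study of a single unit and through experiments on deep networks. \citet{nguyen} give learning rates for which PHB avoids the dead region of a two-neuron classifier. For wide ReLU networks with a stable learning rate, \citet{wang} prove that PHB converges while staying near its initialization. These works do not show that a catapult kills the neurons of a wide network.

\section{Conclusion and Future Work}
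In our setting, a small margin above the MSS costs GD no neurons, while the same margin with high momentum removes the entire ReLU branch of a residual network. The sharpness then sits at its global minimum and cannot rise again. This proves, for these networks, the mechanism conjectured by \citet{phun}.

\textbf{Future Work.} We do not know whether the remaining neurons of the plain network also die. Deciding this requires following the dynamics through a singular kernel. Other open questions are a converse to \eqref{eq:cond}, readout weights of order one at initialization, and greater depth.

\appendix
\section{Related Works}
\paragraph{Catapults and the edge of stability.} Catapults of GD have been proved for wide linear networks, quadratic models and some two-layer homogeneous networks \citep{lewkowycz,zhu,meltzer}. \citet{meltzer} also observe that ReLU activations become sparser as the learning rate grows. For momentum near the stability threshold, \citet{regis} develop a continuous-time model and \citet{andreyev} study the role of the batch size.

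\paragraph{Inactive neurons.} \citet{lu} analyze networks that are dead at initialization. That lowering the sharpness pushes pre-activations down was shown for GD in a simplified model by \citet{ahn}, and for sharpness-aware minimization by \citet{sam}. Our results concern how far momentum carries this motion.

\paragraph{Adiabatic invariants.} With $\beta=1$, \eqref{eq:phb} is the St\"ormer--Verlet scheme. It is classical that a fast oscillation keeps its action and exerts a force on slow variables; see \citet{bornemann} and, for this scheme, \citet{hairer}. Those results concern smooth potentials and stable oscillations. Our loss has kinks and our oscillation starts out unstable, so we argue directly. We borrow Sonin's monotonicity argument \citep[\S7.31]{szego} and discrete Pr\"ufer variables \citep{kls}.

\section{Missing Proofs}\label{app:proofs}

\subsection{Preliminaries}
For any two sequences, $\cD(PR)_t=P_t\cD R_t+P_t^+R_{t+1}-\beta P_t^-R_{t-1}$. Applied to $h_ia_i$, this rule and \eqref{eq:dyn} give
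\begin{equation}\label{eq:F}
F:=\cD R+KR=\sum_ip_i\big(a_{i,t+1}h_i^+-\beta a_{i,t-1}h_i^-\big)=\sum_ip_i\big(a_i\cD h_i+a_i^+h_i^++\beta a_i^-h_i^-\big).
\end{equation}
Let $\tilde K=K-(\lambda-\kappa)ee^\top$. For regular $K$ its spectrum lies in $[\kappa,\lambda-\kappa]$, and $\tilde KY=KY$. Write $[P]_t=P_tF_t+P_t^+R_{t+1}-\beta P_t^-R_{t-1}$. The product rule gives the exact equations
\begin{equation}\label{eq:three}
\cD X+\lambda X=[e^\top],\qquad \cD Y+\tilde KY=[I-ee^\top],\qquad\cD b_i=-[g_i^\top].
\end{equation}
Since $a_i=X(h_i\cdot e)/\lambda+g_i\cdot Y+b_i$, we also have
\begin{equation}\label{eq:force}
\cD z_i=-X^2\Phi_i-b_iGD_iR+O(|Y||R|).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $1-\nu\le\beta<1$. Let $Q_t$ be symmetric matrices with spectra in $[\kappa,4-\kappa/2]$ and $\sum_t|Q_t^+|\lesssim1$. If $\cD Y+QY=\ell$, then $|Y_{t+1}|\lesssim|Y_0|+|Y_{-1}|+\sum_{s=0}^t|\ell_s|$.
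\end{lemma}
\begin{proof}
The form $|Y_t|^2+\beta|Y_{t-1}|^2-Y_t^\top(1+\beta-Q)Y_{t-1}$ is uniformly positive definite. An unforced step with $Q$ fixed multiplies it by $\beta$. The forcing adds at most $C|\ell_t|$ to its square root. Replacing $Q_t$ by $Q_{t+1}$ multiplies it by at most $1+C|Q_t^+|$, and the product of these factors is bounded.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\beta=0$ or $1-\nu\le\beta<1$, and use the original time. There is a time $t_*$, independent of $m$, such that for all large $m$,
\begin{equation*}
|Y_t|+|b_{i,t}|\le\eps^{10}|X_t|\qquad(t=t_*-1,\,t_*).
\end{equation*}
In the second case we also have $-X_{t_*}/X_{t_*-1}\in[1+\sqrt\eps,1+2\sqrt\eps]$. Moreover, $\sqrt m\,X_{t_*}$ has a nonzero limit as $m\to\infty$, and up to time $t_*$ each $z_i$ moves by at most $C_*/m$, with $C_*$ independent of $m$.
\end{lemma}
\begin{proof}
Fix a number of steps and let $m\to\infty$. By \eqref{eq:dyn}, the $a_i$ and $R$ are of order $m^{-1/2}$, and the $z_i$ move by order $1/m$. Up to order $m^{-3/2}$, we have $a_i=h_i\cdot q$ for a vector $q$ common to all $i$. Hence $b_i=g_i\cdot\tilde y$ up to that order.

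Also, $\sqrt m\,R_t/\eta$ converges to the solution of $\cD r+\bar Kr=0$ with $r_0=r_{-1}=-y$, where $\bar K=\lim_m K_0$. Its non-leading components are bounded in $t$, since their eigenvalues lie in $(0,2(1+\beta))$.

The leading component has characteristic equation $\zeta^2+(1+\beta)(1+\eps)\zeta+\beta=0$. Its dominant root is $-(1+\eps)$ if $\beta=0$, and $-(1+\sqrt{2\eps}+O(\eps))$ in the second case. The other root is nonpositive. The two initial values are equal, and they are nonzero by Assumption~\ref{ass}. So the dominant root has a nonzero coefficient, and any large $t_*$ works.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blow}}
Put $\gamma_t=-X_t/X_{t-1}$. We show by induction from $t_*$ that, as long as $|X_t|\le2\eps^{9/8}$, the kernel is regular and
\begin{equation}\label{eq:cone}
\gamma_t\in[1+\sqrt\eps,\,1+2\sqrt\eps],\qquad|Y_t|+|b_{i,t}|\le\sqrt\eps\,|X_t| .
\end{equation}
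Assume this up to time $t$. Geometric growth gives $t\lesssim\eps^{-1/2}\log m$ and $\sum_{t_*\le s\le t}|X_s|^k\lesssim|X_t|^k/\sqrt\eps$ for $k=1,2$. Since $|a_{i,s}|\lesssim|X_s|$, \eqref{eq:dyn} gives, for large $m$,
\begin{equation*}
|z_{i,s}^+|\lesssim X_s^2/\sqrt\eps+C_*/m\lesssim\eps^{7/4},\qquad\sum_{s\le t}|z_{i,s}^+|\lesssim\eps^{5/4}.
\end{equation*}
So $K_{t+1}$ is regular and $\lambda_t=4+2\eps+O(\eps^{5/4})$. By \eqref{eq:F}, the right-hand sides in \eqref{eq:three} at time $s$ are $\lesssim\eps^{7/4}|X_s|$. Lemma~\ref{lem:stab} and summation then give
\begin{equation}\label{eq:small}
|Y_{t+1}|+|b^+_{i,t}|\lesssim\eps^{5/4}|X_t|,\qquad|b_{i,t+1}|\lesssim\eps^{3/4}|X_t|.
\end{equation}
The equation for $X$ reads $\gamma_{t+1}=2+2\eps-1/\gamma_t+O(\eps^{5/4})$. The map $\gamma\mapsto2+2\eps-1/\gamma$ is increasing, and it moves both endpoints of the interval in \eqref{eq:cone} inward by at least $\eps/2$. This completes the induction.

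Let $t_0$ be the first time at which $|X_{t_0}|\ge\eps^{9/8}$. Part (ii) follows from \eqref{eq:cone}. Part (iii) follows from \eqref{eq:small}, because $\eps^{19/8}=o(\eps\nu)$. By \eqref{eq:force} and \eqref{eq:cone}, all entries of $-\cD z_{i,s}$ are $\asymp X_s^2$ for $t_*\le s<t_0$. Summing with weights $\beta^{t_0-1-s}$ shows that the speeds at time $t_0-1$ are $\asymp\eps^{9/4}/\sqrt\eps=\eps^{7/4}$. For the lower bound, keep only the last $\lceil\eps^{-1/2}\rceil$ terms. This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:push}}
For a sequence on a time interval, let $\|q\|=\sup_s|q_s|+\sum_s|q_{s+1}-q_s|$. This norm is submultiplicative. The sequence $t\mapsto\sum_{s\le t}\beta^{t-s}\ell_s$ has norm at most $3\sum_s|\ell_s|$.

Under $(H_T)$, the entries of $h_i$ are monotone and bounded, and $D_i$ changes at most $n$ times. So $h_i$, $D_i$, $K$ and any smooth function of $(h_i,K)$ have norm $\lesssim1$. The increments of such a smooth function are $O(\nu)$.

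Let $N_s$ be the sum of $|R_r|$ over $-1\le r\le T$ with $|r-s|\le1$. Then $N_s=O(\eps)$ and $\sum N_s^2=O(\nu)$. By Cauchy--Schwarz, $\sum N_s=O(1)$. The kink term $\cD h_i-D_i\cD z_i$ is $O(\nu)$ and vanishes except at $2n$ or fewer times. Hence $\tau_s=\sum_ip_i|\cD h_{i,s}-D_{i,s}\cD z_{i,s}|$ satisfies $\sum\tau_s=O(\nu)$.

Define
\begin{equation*}
B_t=\eps+\nu^{-1}\max_i\max_{0\le s\le t}|b^-_{i,s}| .
\end{equation*}
Then $B_0\le2\eps$, and on $[-1,t]$ both $\|b_i\|$ and $|a_i|$ are $O(B_t)$. For $t<T$, \eqref{eq:dyn} gives $a_{i,t+1}=O(B_t)$. Then \eqref{eq:F} and \eqref{eq:three} give $\cD b_{i,t}=O(\nu B_t)$, so $B_{t+1}=O(B_t)$.

Steps 1--3 prove $B_T=O(\eps)$ by induction. In them we fix $t<T$, assume $B_t\le\eps^{9/10}$, and work on $[0,t]$.

\textbf{Step 1: sums against the residual are small.} From $a_i=g_i\cdot R+b_i$ we get $a_i^\pm=g_i\cdot R^\pm+O(\nu B_s)$ and $a_i^2=b_i^2+O(B_sN_s)$ at time $s$. Insert these and $\cD z_i=-a_iGD_iR$ into the last form of \eqref{eq:F}:
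\begin{equation}\label{eq:F2}
F_s=\sum_ip_i\Big(-b_i^2D_iGD_iR+(g_i\cdot R^+)h_i^++\beta(g_i\cdot R^-)h_i^-\Big)+O\big(B_s(\tau_s+N_s^2+\nu^2)\big).
\end{equation}
Since $B_t^2=O(\nu)$, it follows that $\sum|F_s|=O(\nu)$.

Let $q$ be a matrix sequence and $P=qK^{-1}$. Substituting $R=K^{-1}(F-\cD R)$ and summing by parts gives
\begin{equation}\label{eq:parts}
\sum_{s=0}^r\beta^{r-s}q_sR_s=-P_rR_r^++\Big(\beta^{r+1}P_0R^-_0+\sum_{s=0}^{r-1}\beta^{r-s}P_s^+R_s^++\sum_{s=0}^r\beta^{r-s}P_sF_s\Big).
\end{equation}
As a sequence in $r$, the bracket has norm $O(\eps\|q\|)$. In particular,
\begin{equation}\label{eq:osc}
\sum_{s=0}^r\beta^{r-s}q_sR_{s+k}=O(\eps\|q\|)\qquad(k=-1,0,1).
\end{equation}
The cases $k=\pm1$ follow by shifting the index, since any single term is $O(\eps\|q\|)$.

\textbf{Step 2: increments of the features.} We claim that every smooth function $\Psi$ of $(h_i,K)$ satisfies
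\begin{equation}\label{eq:incr}
\Psi_s^+=q_s+O(B_s|R_s^+|)\quad\text{for some sequence $q$ with }\|q\|=O(\nu).
\end{equation}
We first prove this for $z_i$. By \eqref{eq:dyn},
\begin{equation*}
z^+_{i,r}=\beta^{r+1}z^-_{i,0}-\sum_{s=0}^r\beta^{r-s}(g_i\cdot R)GD_iR-\sum_{s=0}^r\beta^{r-s}b_iGD_iR .
\end{equation*}
The first two terms have norm $O(\nu)$, because $\sum N_s^2=O(\nu)$. For the third, apply \eqref{eq:parts} to $b_iGD_i$, whose norm is $O(B_t)$, and note that $\eps B_t=O(\nu)$.

Next, $h_i^+=D_iz_i^+$ except at $n$ or fewer steps, where the difference is $O(\nu)$. So \eqref{eq:incr} holds for $h_i$. Taylor's formula extends it to $K$ and then to $\Psi$. Indeed, the first derivatives have norm $O(1)$, and the remainders have total size $O(\nu^2T)=O(\nu)$.

\textbf{Step 3: the readout weights.} Use \eqref{eq:incr} in \eqref{eq:F2} and in the definition of $[\,\cdot\,]$. We have $\|b_i^2D_iGD_i\|=O(B_t^2)=O(\nu)$. So each right-hand side in \eqref{eq:three} has the form
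\begin{equation}\label{eq:form}
\sum_{k=-1}^1q^{(k)}_sR_{s+k}+O\big(B_s(\tau_s+N_s^2+\nu^2)\big),\qquad\|q^{(k)}\|=O(\nu).
\end{equation}
Now $b^+_{i,r}=\beta^{r+1}b^-_{i,0}+\sum_{s=0}^r\beta^{r-s}\cD b_{i,s}$. By \eqref{eq:osc} and \eqref{eq:form},
\begin{equation*}
B_{t+1}\le O(\eps)+O(1)\sum_{s=0}^t\frac{\tau_s+N_s^2+\nu^2}{\nu}\,B_s .
\end{equation*}
The weights sum to $O(1)$. Gr\"onwall's inequality gives $B_{t+1}=O(\eps)$, with a constant independent of $t$. This is below $\eps^{9/10}$, so the induction closes.

Thus $a_i=O(\eps)$, $\|b_i\|=O(\eps)$ and $b_i^-=O(\eps\nu)$ up to time $T$. Also, the error terms in \eqref{eq:form} have total size $O(\eps\nu)$.

\textbf{Step 4: the other modes.} In this step, $\ell$ denotes any sequence with $\sum|\ell_s|=O(\eps\nu)$. In \eqref{eq:form}, substitute $R_{s+1}=(1+\beta-K_s)R_s-\beta R_{s-1}+F_s$ and then $R=Xe+Y$. This gives
\begin{equation*}
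\cD Y_s+\tilde K_sY_s=X_sq_s+X_{s-1}q'_s+O(\nu)\big(|Y_s|+|Y_{s-1}|\big)+\ell_s,\qquad\|q\|+\|q'\|=O(\nu).
\end{equation*}
In particular $Y_1=O(\eps\nu)$. We remove the first two terms on the right using the spectral gap. Extend $q$ and $q'$ constantly to time $T$, and let
\begin{equation*}
\hat Y_s=(\tilde K_s-\lambda_s)^{-1}(X_sq_s+X_{s-1}q'_s)=O(\eps\nu).
\end{equation*}
By \eqref{eq:three} and \eqref{eq:form}, $\sum|\cD X+\lambda X|=O(\nu)$. The coefficients of $X_s$ and $X_{s-1}$ in $\hat Y_s$ have norm $O(\nu)$, and $\|\lambda\|\lesssim1$. The product rule therefore gives
\begin{equation*}
\cD\hat Y_s+\tilde K_s\hat Y_s=X_sq_s+X_{s-1}q_s'+\ell_s\qquad(1\le s<T).
\end{equation*}
Lemma~\ref{lem:stab}, applied to $Y-\hat Y$ from time $1$, yields $|Y_{r+1}|\le O(\eps\nu)+O(\nu)\sum_{s\le r}|Y_s|$. Since $\nu T\le L$, Gr\"onwall's inequality proves (i).

\textbf{Step 5: the speeds.} Sum \eqref{eq:force} with weights $\beta^{t-s}$. By \eqref{eq:osc}, the terms $b_iGD_iR$ contribute $O(\eps^2)$. This includes the term $s=T$, which is itself $O(\eps^2)$. The error terms contribute $O(\eps\nu)\sum N_s=O(\eps\nu)$. This proves (ii).

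\textbf{Step 6: the leading mode.} Let $u_i=h_i\cdot e/\sqrt\lambda$, and write $\langle u,a\rangle=\sum_ip_iu_ia_i$. Then
\begin{equation*}
\langle u,u\rangle=1,\qquad\langle u,a\rangle=\psi+O(|\tilde y|),\qquad\langle u,\cD a\rangle=-\lambda\psi .
\end{equation*}
We may assume $|\tilde y|\le\eps^{10}$. By the product rule,
\begin{equation*}
\cD\psi+\lambda\psi=\langle\cD u,a\rangle+\langle u^+,a^+\rangle+\beta\langle u^-,a^-\rangle+O(\eps^{10}).
\end{equation*}
By \eqref{eq:incr} and $1-\beta\le\nu$, we have $\sum_s|\cD u_{i,s}|=O(\eps)$. So the first term has total size $O(\eps^2)$.

Next, $a_i=\psi u_i+g_i\cdot Y+b_i$ gives $a_i^\pm=\psi^\pm u_i+O(\eps\nu)$. Since $u$ is a unit vector at all times, $\langle u^\pm,u\rangle=O(\nu^2)$. The second and third terms are therefore $O(\eps\nu^2)$ per step, and $O(\eps\nu)$ in total. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:prolong}}
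All times below are at most $T$. If one of the stopping times is not reached, the later steps are not needed.

\textbf{Step 1: the sharpness.} The entries of $K$ are nonincreasing, so $\lambda$ is nonincreasing. First-order perturbation theory gives
\begin{equation}\label{eq:pert}
\lambda_t-\lambda_{t+1}=2\sum_ip_i(h_i\cdot e)(-h_i^+\cdot e)+O\big(\max_i|h_i^+|^2\big).
\end{equation}
In this sum, replace $-h_i^+$ by $D_i\Delta_i$ except at the steps where $D_i$ changes, and call the result $q_t$. On $[0,t]$ we have $\|\Delta_i\|\lesssim V_t$. For each $i$ there are at most $n$ exceptional steps, each with $|h_i^+|\lesssim V_t$. Hence
\begin{equation}\label{eq:q}
\lambda_t-\lambda_{t+1}=q_t+O(\eps^2),\qquad\|q\|\lesssim V_t\text{ on }[0,t].
\end{equation}
By \eqref{eq:early} and \eqref{eq:pert}, $\lambda_t-\lambda_{t+1}\asymp V_t$ whenever $W_t\le c_1$.

Put $\xi_t=\pm(-1)^t\beta^{-t/2}\psi_t$, with the sign chosen so that $\xi_0>0$. Then $\xi_t^2\asymp X_t^2$, and Lemma~\ref{lem:push}(iii) becomes
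\begin{equation}\label{eq:xi}
\xi_{t+1}-2\xi_t+\xi_{t-1}=-\mu_t\xi_t+\varphi_t,\qquad\mu_t=2+\frac{1+\beta-\lambda_t}{\sqrt\beta},\qquad\sum|\varphi_t|=O(\eps^2).
\end{equation}
The sequence $\mu$ is nondecreasing, $\mu_0=-(2+o(1))\eps$, and $\mu_t\le4-1/\Lambda$ by \eqref{eq:perron}. We have $\mu_t-\mu_0\asymp W_t$ while $W_t\le c_1$, and $\mu_t\gtrsim1$ afterwards.

\textbf{Step 2: crossing the MSS.} Let $t_1$ and $t_2$ be the first times with $\mu\ge-\eps$ and $\mu\ge\eps$, respectively.

For $t<t_1$, the ratio $\xi_t/\xi_{t-1}$ evolves by the map $\gamma\mapsto2-\mu_t-1/\gamma$, plus an error $\varphi_t/\xi_t$. This map preserves $[1+\sqrt\eps/2,\,1+3\sqrt\eps]$ and is $1$-Lipschitz on $[1,\infty)$. While $\xi$ increases, the errors total $O(\eps^{7/8})=o(\sqrt\eps)$. So the ratio stays within $o(\sqrt\eps)$ of this interval up to time $t_1$. It follows that
\begin{equation*}
V_t\asymp\xi_t^2/\sqrt\eps,\qquad W_t+\eps^{5/4}\asymp\xi_t^2/\eps\qquad(t\le t_1).
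\end{equation*}
Since $W_t\asymp\mu_t-\mu_0$, we get $\xi_t\lesssim\eps$ on this range, $\xi_{t_1}\asymp\eps$, $V_{t_1}\asymp\eps^{3/2}$ and $t_1\lesssim\eps^{-1/2}\log(1/\eps)$.

From $t_1$ on, $\mu$ gains $\gtrsim\eps^{3/2}$ per step while $W\le c_1$. So $t_2-t_1\lesssim\eps^{-1/2}$, and
\begin{equation}\label{eq:mu}
\mu_t\gtrsim\min\{1,\ \eps+\eps^{3/2}(t-t_2)\}\qquad(t\ge t_2).
\end{equation}
On $[t_1,t_2)$, each step multiplies the vector $(\sqrt\eps\,\xi_t,\ \xi_t-\xi_{t-1})$ by a matrix within $C\sqrt\eps$ of the identity, and adds a term of size $\lesssim|\varphi_t|$. Its length therefore stays $\asymp\eps^{3/2}$. Hence $|\xi_t|\lesssim\eps$ up to $t_2$, $V_{t_2}\asymp\eps^{3/2}$ and $\mu_{t_2}\asymp\eps$.

\textbf{Step 3: a rough bound.} For $t\ge t_2$, write $\mu_t=2-2\cos\omega_t$ with $0<\omega_t\le\pi-c_\alpha$. Then $\omega_t\asymp\sin\omega_t\asymp\sqrt{\mu_t}$. Define
\begin{equation*}
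Z_t=\exp(\ii\omega_t)\xi_t-\xi_{t-1},\qquad Z_t'=\exp(\ii\omega_t)\xi_{t+1}-\xi_t=\exp(\ii\omega_t)(Z_t+\varphi_t),
\end{equation*}
where the last equality is \eqref{eq:xi}. We have
\begin{equation*}
\operatorname{Im}Z_t=\xi_t\sin\omega_t,\qquad |Z_t|^2=(\xi_t-\xi_{t-1})^2+\mu_t\xi_t\xi_{t-1},\qquad|Z_{t_2}|\asymp\eps^{3/2}.
\end{equation*}
Since $\mu$ is nondecreasing, $|Z_{t+1}|^2/\mu_{t+1}\le|Z_t'|^2/\mu_t$. Thus $|Z_t|/\sqrt{\mu_t}\lesssim\eps+\sum|\varphi_s|/\sqrt\eps\lesssim\eps$. This proves $|X_t|\lesssim\eps$.

It follows that $V_t^2-V_{t-1}^2\lesssim\eps^2V_t$, so $V_t^2\lesssim\eps^3+\eps^2W_{t+1}$. This is $\lesssim\eps^2\mu_t$ if $W_t\le c_1$. If $W_t>c_1$, the same bound on $V_t^2$ holds because $V_t=O(\nu)$ and $\mu_t\gtrsim1$. Hence
\begin{equation}\label{eq:rough}
V_t\lesssim\eps\,\omega_t,\qquad r_t:=\omega_t^+/\sin\omega_t\lesssim V_t/\omega_t^2\lesssim\eps/\omega_t .
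\end{equation}

\textbf{Step 4: the adiabatic invariant.} Let $J_t=|Z_t|^2/\sin\omega_t$, $\chi_t=\arg Z_t$ and $\hat\varphi_t=|\varphi_t|/|Z_t|$. We work up to the first time at which $|Z_t|<\eps^{7/4}$, so that $\sum\hat\varphi_t=o(1)$. We have
\begin{equation*}
Z_{t+1}=Z_t'+\big(\exp(\ii\omega_{t+1})-\exp(\ii\omega_t)\big)\operatorname{Im}Z'_t/\sin\omega_t .
\end{equation*}
Since $\ii\exp(-\ii\chi)\sin\chi=\frac12(1-\exp(-2\ii\chi))$, this gives
\begin{equation*}
Z_{t+1}/Z'_t=1+\tfrac12r_t\exp(\ii\omega_t)\big(1-\exp(-2\ii\arg Z_t')\big)+O(r_t^2).
\end{equation*}
Take logarithms, and use $\log(\sin\omega_{t+1}/\sin\omega_t)=r_t\cos\omega_t+O(r_t^2)$. With a suitable choice of arguments, we obtain
\begin{equation}\label{eq:prufer}
\log(J_{t+1}/J_t)=-r_t\cos(2\chi_t+\omega_t)+O(r_t^2+\hat\varphi_t),\qquad|\chi_{t+1}-\chi_t-\omega_t|\lesssim r_t+\hat\varphi_t .
\end{equation}
By \eqref{eq:q},
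\begin{equation*}
r_t=q_t/(2\sqrt\beta\sin^2\omega_t)+O(r_t^2+\eps^2/\mu_t).
\end{equation*}
These errors sum to $o(1)$. Indeed, \eqref{eq:rough} gives $\sum r_t^2\lesssim\eps\sum\omega_t^+/\omega_t^2\lesssim\sqrt\eps$, and \eqref{eq:mu} gives $\sum1/\mu_t=O(\eps^{-3/2}\log(1/\eps))$.

For the main term, put $\zeta_t=q_t/(4\sqrt\beta\sin^3\omega_t)$ and use
\begin{equation*}
\big|2\sin\omega_t\cos(2\chi_t+\omega_t)-(\sin2\chi_{t+1}-\sin2\chi_t)\big|\lesssim r_t+\hat\varphi_t .
\end{equation*}
Split time into blocks on which $\omega_t\in[\vartheta,2\vartheta)$, with $\vartheta$ dyadic. On such a block, $\sum(r_t+\hat\varphi_t)\lesssim1$, and $\|\zeta\|\lesssim\eps/\vartheta^2$ by \eqref{eq:q} and \eqref{eq:rough}. Summation by parts bounds the contribution of the block by $C\eps/\vartheta^2$. Adding up the blocks gives
\begin{equation}\label{eq:J}
|\log(J_t/J_s)|\le C\eps/\mu_s+o(1)\qquad(t_2\le s\le t).
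\end{equation}
So $J_t\asymp J_{t_2}\asymp\nu^2$ and $|Z_t|\gtrsim\eps^{3/2}$. The level $\eps^{7/4}$ is therefore never reached, and \eqref{eq:J} holds up to $T$.

\textbf{Step 5: the accumulated push.} For $t\ge t_2$ we have the identity
\begin{equation*}
X_t^2=E_t(1-\cos2\chi_t),\qquad E_t:=\frac{\lambda_t\beta^tJ_t}{2\sin\omega_t}\asymp\frac{\nu^2}{\omega_t}.
\end{equation*}
By \eqref{eq:prufer}, $2\sin\omega_t\cos2\chi_t$ equals the increment of $\sin(2\chi_t-\omega_t)$, up to an error $\lesssim r_t+\hat\varphi_t$. On a dyadic block, \eqref{eq:prufer} also gives $\|E/\sin\omega\|\lesssim\nu^2/\vartheta^2$. Summing by parts as before, the terms $E_t\cos2\chi_t$ total at most $C\nu^2/\eps=C\eps^{3/2}$. Thus
\begin{equation}\label{eq:U}
|V_t-U_t|\lesssim\eps^{3/2},\qquad U_t:=\sum_{s=t_2}^tE_s .
\end{equation}
Since $V_t\gtrsim\eps^{3/2}$, we get $V_t\gtrsim U_t\gtrsim\nu^2(t-t_2)$. At all times we also have $V_t\ge\eps^{7/4}\ge\nu^2\min(t,t_2)$. Together these give $V_t\gtrsim\nu^2t$.

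For the upper bound, suppose first that $W_t\le c_1$. Then $V_s\lesssim\mu_s^+\lesssim\omega_s\omega_s^+$ for $t_2\le s<t$. With \eqref{eq:rough} for the last term,
\begin{equation*}
U_t^2\le2\sum_{s=t_2}^tU_sE_s\lesssim\nu^2\sum_{s=t_2}^t\frac{V_s}{\omega_s}\lesssim\nu^2(\omega_t+\eps)\lesssim\nu^2 .
\end{equation*}
Once $W_t>c_1$, we have $E_t\lesssim\nu^2$. This proves (i).

For (ii), let $t_3$ be the first time with $\mu\ge\sqrt\eps$. By \eqref{eq:mu}, $t_3\lesssim1/\eps=o(T)$. For $t_3\le s\le s'$, \eqref{eq:J} gives $J_{s'}\le2J_s$. The factor $\lambda_t\beta^t$ is nonincreasing. Also $\sin\omega_{s'}\ge c_\alpha\sin\omega_s$, because $\omega_s\le\omega_{s'}\le\pi-c_\alpha$. Hence $E_{s'}\le C_\alpha E_s$.

For $t>t_3$ this yields $U_T-U_t\le C_\alpha TU_t/(t-t_3)$, and so $U_t\ge c_\alpha(t-t_3)U_T/T$. Since $t_3V_T/T=o(\nu)$, part (ii) follows from \eqref{eq:U}. For $t\le t_3$ it is trivial for the same reason. \qed

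\subsection{Proof of Theorem~\ref{thm:gd}}
Here $\cD P=P^+$. Shift time so that $t_*=0$ in Lemma~\ref{lem:lin}. Our induction hypothesis is that $|R_t|\le A\eps$ for $t\le T$ and $\sum_{t\le T}|R_t|\le A$.

As long as the kernel is regular and $|b_i|\le\eps$, we have $a_i=O(\eps)$ and $z_i^+=O(\eps|R_t|)$. The right-hand sides in \eqref{eq:three} are then $O(\eps^2|R_t|)$. So each $z_i$ moves by $O(\eps)$ in total, and $b_i=O(\eps^2)$. Both provisos therefore persist to time $T+1$, and $\lambda_t=2+O(\eps)$. By \eqref{eq:three},
\begin{equation*}
X_{t+1}=(1-\lambda_t)X_t+O(\eps^2|R_t|),\qquad|Y_{t+1}|\le(1-\kappa/2)|Y_t|+O(\eps^2|R_t|).
\end{equation*}
These relations preserve the inequality $|Y|\le\eps^{3/2}|X|$. Hence
\begin{equation}\label{eq:gdX}
X_{t+1}^2-X_t^2=\big(2(\lambda_t-2)+O(\eps^2)\big)X_t^2 .
\end{equation}
By \eqref{eq:force}, $z_i^+=-X^2\Phi_i+O(\eps^2|X|)$. Every neuron keeps a coordinate above $1/2$, so \eqref{eq:pert} gives
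\begin{equation*}
cX_t^2-O(\eps^2|X_t|)\le\lambda_t-\lambda_{t+1}\le CX_t^2+O(\eps^2|X_t|),
\end{equation*}
with $c,C>0$ independent of $A$. In particular, $\lambda$ never rises by more than $O(\eps^2)$ in total. With $P_t=\sum_{s<t}X_s^2$, we get
\begin{equation*}
\eps-CP_t-O(\eps^2)\le\lambda_t-2\le\eps-cP_t+O(\eps^2).
\end{equation*}
Sum \eqref{eq:gdX}, using $2\sum_{s<t}P_sX_s^2=P_t^2-O(\eps^2)P_t$. This gives $X_t^2\le X_0^2+3\eps P_t-cP_t^2$. Since $X_0\to0$ as $m\to\infty$, we conclude that $P_t\lesssim\eps$ and $|X_t|\lesssim\eps$ for $t\le T+1$.

It remains to show $\sum|X_t|\lesssim1$. We split time into three phases.
\begin{itemize}[leftmargin=10pt]
\item Until $\lambda$ first drops below $2+\eps/2$, \eqref{eq:gdX} gives $X_{t+1}^2\ge(1+\eps/2)X_t^2$. So $\sum|X_t|\lesssim1$ over this phase. At its end, $P_t\gtrsim\eps$ and $X_t^2\ge\eps P_t/2\gtrsim\eps^2$.
\item Let $c_2>0$ be a small constant. Until $\lambda$ first drops below $2-c_2\eps$, $X^2$ loses at most $3c_2\eps P_t$ in total. So $|X_t|\gtrsim\eps$ throughout this phase, and $\sum|X_t|\lesssim P_t/\eps\lesssim1$.
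\item Afterwards $\lambda\le2-c_2\eps/2$. So $X^2$ contracts by a factor $1-c_2\eps/2$ per step, and again $\sum|X_t|\lesssim1$.
\end{itemize}
None of these constants depends on $A$, so the induction closes for large $A$. Thus $\sum_t|R_t|<\infty$, the parameters converge, and the loss tends to zero. Each $z_i$ stays within $C\eps$ of its initial value, whose largest entry is $1$. So no neuron dies, and $\lambda_t\ge(1-C\eps)(2+\eps)$ for all $t$. \qed

\end{document}
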